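# What Exact Decentralized Learning Can Hide

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized learning (DL) is often protected by noise that cancels across the network, because such noise preserves the learned model. This paper asks how much privacy is compatible with learning the true optimum. We show that a protocol can hide how the loss is split among the honest nodes, but in the worst case it cannot hide the sum of their losses. Specifically:

*(i)* Every protocol in which a node evaluates its own gradients can leak much more than the final model. In dimension $d$, reaching distance $\delta$ from the optimum with $e^{o(d)}$ evaluations reveals $\Omega(d\min\{d,\log(1/\delta)\})$ bits that are independent of the optimum. At high accuracy it reveals the other nodes' whole least-squares loss, up to a small relative error. This holds for any noise, any cryptography, and even with a trusted coordinator.

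*(ii)* Everything beyond the sum can be hidden with one communication round per gradient step and no coordination. Our algorithm, Veil, converges to the exact optimum. Its leakage about who holds which data is bounded over an infinite horizon, for arbitrary smooth losses.

*(iii)* The purely zero-sum noise of Zip-DL does not give this guarantee at any noise level.

## 1 Introduction

In decentralized learning (DL), a set of nodes trains a common model without pooling data. Each node repeatedly evaluates the gradient of its own loss and exchanges vectors with its neighbors. A curious participant can use these vectors to learn about the data of others, and to find out which node a record came from [13].

Differential privacy limits such attacks, but it rules out convergence to the exact optimum. Many protocols therefore rely, wholly or in part, on noise that cancels across nodes [2, 10, 12, 16, 20]. Zip-DL, by Biswas et al. [4], is a particularly cheap example. Each node perturbs its outgoing messages with noises that sum to zero. This needs no coordination, and one averaging round per gradient step suffices.

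The threat model of [4] counts an attack only when the attacker can attribute what it learns to a participant. The privacy bound proved there concerns a different notion, pairwise network differential privacy [6]. It assumes that gradients at Gaussian points are Gaussian, and it grows exponentially with the number of steps. This leaves a basic question open: *what can be hidden at no cost in final accuracy?*

There are two natural targets. The stronger one is to reveal only the optimum. The weaker one is to reveal only the sum of the honest losses, so that nothing can be attributed to a node. We call the latter *unlinkability*.

**Table 1: Approaches that preserve the optimum.**

| Approach | Function masks [10, 12] | Secure aggregation at each step [5] | Zip-DL [4] | **Veil** |
|---|---|---|---|---|
| Hides who holds which loss | Affine or polynomial parts | Yes | No (Proposition 3.2) | Yes, all smooth losses |
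| One neighbor round per step | Yes | No | Yes | Yes |
| Nodes may evaluate at different points | Yes | No | Yes | Yes |
| Reveals only the optimum | No | No | No | No |

Theorem 6.2 shows that the last row of Table 1 is unavoidable. Our contributions are the following.

- **The stronger target is impossible.** We prove a lower bound for all protocols that access a node's loss through local evaluations (Theorem 6.2). The evaluation points alone reveal $\Omega(d)$ secret bits per halving of the error, up to order $d^2$ bits in total. This rate is optimal. The result already holds for condition number 3 and constant accuracy.
- **The weaker target is achievable with Zip-DL's communication pattern.** For stepsizes $\gamma_t$, the privacy loss of Veil is governed by $\sum_t\gamma_t^2$ (Theorem 5.3), while its error decays exponentially in $\sum_t\gamma_t$ (Theorem 4.3). The privacy bound needs no convexity and no assumption on the law of the gradients. It also holds against malicious nodes.
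- **Zip-DL is linkable.** Its noise probes the curvature of each node's loss. We give an attack whose success does not depend on the noise level (Proposition 3.2).

Section 2 gives the background and threat model. Section 3 describes Veil. Sections 4 and 5 analyze its convergence and privacy. Section 6 presents the lower bound. Section 7 discusses related work and Section 8 concludes. Complete proofs are in the appendices.

## 2 Preliminaries

### 2.1 Decentralized learning

Each node $i\in\{1,\dots,n\}$ holds a differentiable loss $f_i:\mathbb R^d\to\mathbb R$. The goal is to minimize $f=\frac1n\sum_i f_i$. Node $i$ keeps a model $x_i^t$, and all nodes start from a public point $x^0$. A bar denotes an average over nodes, as in $\bar x^t$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

### 2.2 Gossip averaging

Nodes communicate over the private channels of an undirected graph with maximum degree $d_{\max}$. The set $\Gamma_i$ contains the neighbors of $i$, excluding $i$ itself.

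**Assumption 2.1.** The gossip matrix $W$ is symmetric and stochastic, is supported on the edges and the diagonal, and satisfies $\|W-\frac1n\mathbf 1\mathbf 1^\top\|\le 1-p$ for some $p\in(0,1]$.

### 2.3 Privacy in decentralized learning

We compare distributions as in Gaussian differential privacy [7]. Let $\Phi$ be the standard normal distribution function. Two laws $P,P'$ are *$\varepsilon$-close* if every event $E$ satisfies
$$P'(E)\le\Phi\big(\Phi^{-1}(P(E))+\varepsilon\big),$$
and the same holds with $P$ and $P'$ exchanged. Closeness is preserved by post-processing and satisfies the triangle inequality. It implies that the Rényi divergence of order $\alpha$, the measure used in [4, 6], is at most $\alpha\varepsilon^2/2$.

We use the following case of the composition theorem of [7].

**Lemma 2.2 ([7]).** Under $P$, let $\zeta^0,\dots,\zeta^T$ be independent standard Gaussian vectors. Under $P'$, let $\zeta^t$ have conditional law $\mathcal N(\theta^t,I)$, where $\theta^t$ is a function of $\zeta^0,\dots,\zeta^{t-1}$ and $|\theta^t|\le\varepsilon_t$. Then $P$ and $P'$ are $(\sum_t\varepsilon_t^2)^{1/2}$-close.

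### 2.4 Threat model

The attacker controls a coalition of nodes. Its *view* consists of their losses, their randomness and all messages they send or receive. The remaining nodes induce the *honest subgraph*.

Our privacy guarantee allows a coalition of any size that deviates arbitrarily from the protocol. Our attacks use a single honest-but-curious node. The convergence analysis assumes that all nodes follow the protocol.

## 3 Veil: Self-Calibrated Noise

### 3.1 Veil in a nutshell

Suppose that data with loss $g$ is moved from a node to its neighbor. Zero-sum noise can hide this move by carrying $\nabla g$ back along the edge. Two difficulties remain.

First, $\nabla g$ must be hidden at every step, while the noise must die out. Veil keeps a cumulative mask whose increments are proportional to the distance the model has just moved. By smoothness, this covers the change in $\nabla g$.

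Second, the two nodes evaluate $\nabla g$ at different points. The move therefore changes the network-wide sum of gradients, which zero-sum noise cannot offset. Veil adds a small independent *dither*, proportional to the disagreement between neighbors.

Both noises vanish as the nodes converge.

### 3.2 Detailed description of Veil

Algorithm 1 feeds the masked gradients $G_i^t$ to gradient tracking [17]. Each step uses one round, with three vectors per message.

> **Algorithm 1: Veil at node $i$.**
>
> **Input:** stepsizes $\gamma_t>0$ and noise parameters $s,\omega>0$.
>
> Set $\sigma_t=\omega/(\gamma_t\sqrt d)$ and $y_i^{-1}=G_i^{-1}=M_i^{-1}=0$. For $t=0,1,2,\dots$:
>
> 1. For $j\in\Gamma_i$, draw $Z_{i\to j}^t\sim\mathcal N(0,\sigma_t^2|x_i^t-x_i^{t-1}|^2I)$. If $t=0$, use covariance $s^2I$ instead.
> 2. Send $(x_i^t,\,y_i^{t-1},\,Z_{i\to j}^t)$ to each $j\in\Gamma_i$, and receive their messages.
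> 3. $M_i^t=M_i^{t-1}+\sum_{j\in\Gamma_i}(Z_{j\to i}^t-Z_{i\to j}^t)$.
> 4. For $j\in\Gamma_i$, draw $D_{i,j}^t\sim\mathcal N(0,\sigma_t^2|x_i^t-x_j^t|^2I)$. Set $D_i^t=\sum_jD_{i,j}^t$.
> 5. $G_i^t=\nabla f_i(x_i^t)+M_i^t+D_i^t$.
> 6. $y_i^t=\sum_jW_{ij}y_j^{t-1}+G_i^t-G_i^{t-1}$ and $x_i^{t+1}=\sum_jW_{ij}x_j^t-\gamma_ty_i^t$.

### 3.3 Core properties

**Lemma 3.1 (Mask cancellation).** For every $t$,
$$\bar y^t=\frac1n\sum_i\nabla f_i(x_i^t)+\bar D^t,\qquad \bar x^{t+1}=\bar x^t-\gamma_t\bar y^t.$$

*Proof.* Each $Z_{i\to j}^t$ is added once and subtracted once, so $\bar M^t=0$. The matrix $W$ preserves averages, so Line 6 telescopes to $\bar y^t=\bar G^t$. ∎

The next result shows what happens to Zip-DL, which has no dither. On the complete graph with uniform weights, its update is
$$x_j^{t+1}=\frac1n\sum_{i=1}^n\Big(x_i^t-\gamma\nabla f_i(x_i^t)+Y_{i\to j}^t-\frac1n\sum_{l=1}^nY_{i\to l}^t\Big),\tag{1}$$
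where node $i$ draws the $Y_{i\to j}^t$ independently from $\mathcal N(0,\gamma^2\varsigma^2I)$.

**Proposition 3.2 (Zip-DL is linkable).** Let $a,b,v$ be distinct nodes and $\chi\in\{-1,1\}$. Let $f_i(x)=\frac{h_i}2|x|^2$, with $h_a=1+\chi/2$, $h_b=1-\chi/2$ and $h_i=1$ otherwise. Run (1) for $T$ steps with any $\varsigma>0$, where $0<\gamma\le1/2$ and $\gamma T\ge2$. Then $v$ can determine $\chi$ with error probability at most
$$\frac{16\,n^3}{d\,\gamma T}.$$

Both values of $\chi$ give the same global objective. Here $\mathbb E\bar x^T=(1-\gamma)^Tx^0$, so convergence from $x^0\ne0$ requires $\gamma T\to\infty$. Neither more noise nor a smaller stepsize then prevents the attack. If $x^0=0$, the noiseless algorithm reveals nothing, so the leak is caused by the noise itself. The proof is in Appendix C.

## 4 Convergence of Veil

### 4.1 Assumptions

**Assumption 4.1 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz, and $f^*=\inf f$ is finite.

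**Assumption 4.2 (Gradient dominance).** For some $\mu\in(0,L]$ and all $x$, $|\nabla f(x)|^2\ge2\mu(f(x)-f^*)$.

Assumption 4.2 holds when $f$ is $\mu$-strongly convex. The individual losses need not be convex.

### 4.2 Convergence rates of Veil

**Theorem 4.3 (Convergence).** Let $\omega=p^2/(80\sqrt{d_{\max}})$, and let the stepsizes be nonincreasing with $\gamma_0\le p^2/(40L)$. Define
$$V=f(x^0)-f^*+\frac{8L\gamma_0^2}{p^3}\Big(\frac1n\sum_i|\nabla f_i(x^0)|^2+2d_{\max}d\,s^2\Big).$$
Under Assumptions 2.1 and 4.1, $\sum_{t\ge0}\gamma_t\,\mathbb E|\nabla f(\bar x^t)|^2\le4V$. If Assumption 4.2 also holds, then for every $T$,
$$\mathbb E[f(\bar x^T)-f^*]+\frac Ln\sum_i\mathbb E|x_i^T-\bar x^T|^2\le V\exp\Big(-\frac\mu2\sum_{t<T}\gamma_t\Big).$$

The bound has no noise floor. The size $s$ of the initial mask affects only the prefactor.

*Sketch of proof.* After multiplication by $\gamma_t$, each noise has root mean square equal to $\omega$ times a displacement or a disagreement. For small $\omega$, gossip contracts these quantities faster than the noise inflates them. Appendix D gives the full proof.

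## 5 Unlinkability

### 5.1 Assumptions & definitions

**Definition 5.1 (Transfer).** An assignment $(f_i')$ is a *$(\Delta,\Lambda)$-transfer* of $(f_i)$ from $a$ to $b$ if $f_a'=f_a-g$, $f_b'=f_b+g$ and all other losses are unchanged, where $|\nabla g(x^0)|\le\Delta$ and $\nabla g$ is $\Lambda$-Lipschitz.

Moving a record, swapping two records and swapping two whole datasets are all transfers. We bound $\nabla g$ only at the starting point, so no clipping is needed.

A *unit flow* from $a$ to $b$ assigns a number $\phi_{ij}\ge0$ to each ordered pair of honest neighbors, such that
$$\sum_j(\phi_{ji}-\phi_{ij})=\mathbf 1_{i=b}-\mathbf 1_{i=a}.$$
We set $\phi_{ij}=0$ on all other pairs. The *effective resistance* $R_{ab}$ is the minimum of $\sum_{i,j}\phi_{ij}^2$ over unit flows. It is at most the distance from $a$ to $b$ in the honest subgraph.

### 5.2 Equivalent system formulation

The following identity rewrites a transfer as a change of masks and dithers.

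**Lemma 5.2.** For every unit flow and all points $x_1,\dots,x_n$,
$$\nabla f_i'(x_i)-\nabla f_i(x_i)=\sum_j\big(\phi_{ji}\nabla g(x_j)-\phi_{ij}\nabla g(x_i)\big)+\sum_j\phi_{ji}\big(\nabla g(x_i)-\nabla g(x_j)\big).$$

*Proof.* The right side equals $\sum_j(\phi_{ji}-\phi_{ij})\nabla g(x_i)$. ∎

### 5.3 Veil privacy analysis

**Theorem 5.3 (Unlinkability of Veil).** Fix a coalition with arbitrary behavior, and nodes $a,b$ connected in the honest subgraph. Consider two assignments related by a $(\Delta,\Lambda)$-transfer from $a$ to $b$. The coalition's views of the two infinite executions are $\varepsilon$-close, where
$$\varepsilon^2=R_{ab}\Big(\frac{\Delta^2}{s^2}+\frac{2\Lambda^2d}{\omega^2}\sum_{t\ge1}\gamma_t^2\Big).$$

The proof is in Appendix B. It couples the two executions so that all models coincide at all times. This is why it needs no assumption on how noise passes through a gradient.

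**Corollary 5.4 (Unlinkability with exact convergence).** Let Assumptions 2.1, 4.1 and 4.2 hold, and fix $\varepsilon,R,\Delta,\Lambda>0$. Take $\omega$ as in Theorem 4.3, and set
$$s=\frac{\Delta\sqrt{2R}}\varepsilon,\qquad \bar\gamma=\frac{\varepsilon\omega}{2\Lambda\sqrt{Rd}},\qquad \gamma_t=\min\Big\{\frac{p^2}{40L},\ \frac{\bar\gamma}{\sqrt{t+3}\,\ln(t+3)}\Big\}.$$
Then every $(\Delta,\Lambda)$-transfer with $R_{ab}\le R$ leaves the infinite view $\varepsilon$-close, and the error after $T$ steps is $\exp(-\Omega(\sqrt T/\log T))$.

*Proof.* We have $\sum_{t\ge1}\gamma_t^2\le\bar\gamma^2/\ln3\le\bar\gamma^2$ and $\sum_{t<T}\gamma_t=\Omega(\sqrt T/\log T)$. Apply Theorems 5.3 and 4.3. ∎

For a known horizon $T$, one can use the constant stepsize $\min\{p^2/(40L),\bar\gamma/\sqrt T\}$. The error then falls below $Ve^{-\ell}$ for
$$T=O\Big(\frac{L\,\ell}{\mu p^2}+\frac{d_{\max}R\Lambda^2d\,\ell^2}{\mu^2p^4\varepsilon^2}\Big).$$

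**Remark 5.5 (Only the sum is revealed).** Suppose that the honest subgraph is connected, and that each honest loss is $\Lambda$-smooth with gradient at most $\Delta$ at $x^0$. Take $R=n$. Fewer than $n$ transfers move all honest losses to one node. The view is therefore $n\varepsilon$-close to one that can be simulated from their sum alone, and $\varepsilon$ can be as small as desired.

**Remark 5.6 (Cost).** The iteration count is linear in $d$, and we use full local gradients. If a network-wide secure aggregation at a common point is affordable at every step, it gives unlinkability with fewer gradient steps. Theorem 5.3 shows that neither global aggregation nor a common point is necessary.

## 6 What No Protocol Can Hide

We now ask whether a better protocol could also hide the sum of the losses and reveal only the optimum.

### 6.1 Assumptions & definitions

Fix a curious node $v$ and let $F=\sum_{i\ne v}f_i$. We merge the other nodes, any trusted helper and the program run by $v$ into a single algorithm.

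**Definition 6.1 (Local-evaluation protocol).** A *local-evaluation protocol* is a randomized algorithm that is given $F$ in full. It chooses points adaptively and receives the value and derivatives of $f_v$ at each of them. Its last point is the output $\hat x$, and it uses at most $Q$ points in total. Node $v$ sees only its own loss and these points.

Any DL protocol in which $v$ uses its data only to compute gradients in the clear has this form, for instance when run with $f_i=F/(n-1)$ for $i\ne v$. Messages may be noised or encrypted in any way, and evaluation points may include decoys. The definition excludes protocols that run the gradient computation itself under encryption.

Let $\mathcal S$ be the set of symmetric $d\times d$ matrices with spectrum in $[1,3]$. We call an instance *admissible* if:

- $f_v$ is twice continuously differentiable with $\frac12I\preceq\nabla^2f_v\preceq\frac32I$;
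- $F$ is a quadratic, such as a least-squares loss, with Hessian $H\in\mathcal S$;
- the minimizer $x^*$ of $f_v+F$ lies in the unit ball.

The pair $(f_v,x^*)$ is what $v$ would know if only the optimum were revealed. This pair is consistent with every $H\in\mathcal S$, through the loss
$$F_H(x)=\tfrac12x^\top Hx-\big\langle Hx^*+\nabla f_v(x^*),\,x\big\rangle.\tag{2}$$
Thus $H$ is exactly the part of $F$ that the optimum does not reveal.

### 6.2 The lower bound

**Theorem 6.2 (The aggregate loss leaks).** Let $\eta\in(0,1]$, $r=2^{-21}\eta^2$ and $K\ge1$. Let $\mathcal H\subset\mathcal S$ be finite and nonempty, with $\ln|\mathcal H|\le4r^2Kd$. There exist a distribution of pairs $(f_v,x^*)$, giving admissible instances, and a decoder that maps the view of $v$ to some $\hat H\in\mathcal H$, with the following property.

Take any local-evaluation protocol with $2\le Q\le e^{4r^2d}$, and any $H\in\mathcal S$ within operator distance $r$ of $\mathcal H$. When the protocol runs on $(f_v,F_H)$,
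$$\Pr\Big[\,|\hat x-x^*|\le\tfrac12r^{K+1}\ \text{ and }\ \|\hat H-H\|_F>\eta\sqrt d\,\Big]\le2e^{-r^2Kd}.$$

The distribution of $(f_v,x^*)$ depends neither on $H$ nor on the protocol. So the optimum says nothing about $H$, while any accurate run reveals it. Since $\|H\|_F\ge\sqrt d$, the parameter $\eta$ bounds the relative error. We have not optimized the constants.

**Corollary 6.3.** Consider a local-evaluation protocol whose output is within $\delta$ of the optimum with probability at least $0.9$ on every admissible instance.

1. There is an absolute constant $c>0$ such that the following holds for all large $d$. If $Q\le e^{cd}$ and $\delta\le c$, then $v$ recovers, with probability at least $0.8$, a secret of at least $c\,d\min\{d,\ln(1/\delta)\}$ bits that is independent of $(f_v,x^*)$.
2. For each $\eta\in(0,1]$ there are $c_\eta,C_\eta>0$ such that the following holds for all large $d$. If $Q\le e^{c_\eta d}$ and $\delta\le e^{-C_\eta d}$, then $v$ recovers any $H\in\mathcal S$ to relative Frobenius error $\eta$, with probability at least $0.8$.

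Part 2 applies to every method that needs polynomially many evaluations in $d$ and $\log(1/\delta)$, including Veil. Together with Remark 5.5, it identifies the sum of the honest losses as what exact learning reveals in the worst case.

*Sketch of proof of Theorem 6.2.* The loss $f_v$ contains $K$ nested balls around $x^*$. Inside the $k$-th ball, its gradient is shifted by a random vector $u_k$. Until the protocol enters that ball, it behaves as if the optimum were near $x^*+(I+H)^{-1}u_k$. It may perturb its points, but in high dimension it cannot align these perturbations with a vector it has not seen. Its first point in the ball is therefore a noisy measurement of $(I+H)^{-1}u_k$. Node $v$ knows $u_k$ and recovers $H$ by least squares. Appendix A gives the full proof.

### 6.3 Consequences and tightness

**An efficient attack.** Take $H=I+2\,\mathrm{diag}(\mathsf b)$ with $\mathsf b\in\{0,1\}^d$, $\eta=1/5$ and $K=\lceil r^{-2}\rceil$. At a constant accuracy, $v$ recovers 99% of the bits of $\mathsf b$. The least-squares problem splits over coordinates, so the decoder runs in polynomial time. The lower bound therefore also rules out computational security.

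**The rate is optimal.** A trusted coordinator can limit the leak to $O(d\log(1/\delta))$ bits by quantized gradient descent, in the spirit of [22]. Start at $q_0=0$, and suppose that $|q_t-x^*|\le R_t=(3/4)^t$. A gradient step of size $1/3$ on $f_v+F$ lands within $R_t/2$ of $x^*$, hence within $3R_t/2$ of $q_t$. Round it to a public $R_t/4$-net of the latter ball, which has at most $13^d$ points. This gives $q_{t+1}$ and reveals $O(d)$ bits. Corollary 6.3 is thus tight whenever $\ln(1/\delta)\le d$.

**Both restrictions are needed.** With exponentially many evaluations, a protocol can read $f_v$ on a fixed fine grid, and these points reveal nothing. In dimension one, bisection uses points that are determined by $x^*$ alone.

**Scope.** The bound is a worst-case statement, like the security definitions it refutes. The loss of $v$ is correlated with the optimum, though not with the secret.

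## 7 Related work

**Correlated noises.** GOPA [20] and DECOR [2] combine cancelling and independent noise to obtain differential privacy. Their independent noise must hide a change of the global objective, so it limits accuracy. Routing a difference through the honest subgraph is a technique from [20], and related Laplacian arguments appear in [2, 12]. Recent accountants for gossip use matrix factorization [3, 14]. As noted in [14], they do not necessarily cover gradients evaluated at hidden states.

**Privacy with exact convergence.** Gade and Vaidya [10] introduced locally balanced noise, and studied function sharing for polynomial losses. Gupta et al. [12] give statistical guarantees between assignments with the same honest sum, chiefly for affine differences. Theirs is the closest precursor of Theorem 5.3. Other approaches perturb basis coefficients [26] or dual variables [16]. To our knowledge, none gives a horizon-independent guarantee for arbitrary smooth differences.

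**Other ways to achieve unlinkability.** Secure aggregation [5] hides ownership when all nodes evaluate at the same point, and it can fail when they do not [19]. Proposition 3.2 shows that honest zero-sum noise creates such a discrepancy. Unlinkability can also be provided at the network layer [9]. Indistinguishability under swaps is used in differentially oblivious shuffling [11].

**Revealing only the output.** The requirement that an approximation reveal no more than the exact answer is due to Feigenbaum et al. [8]. The median [1] and several greedy problems [21] admit protocols whose intermediate results can be simulated from the output. Theorem 6.2 shows that high-dimensional convex optimization by local evaluations has no efficient analogue. Learner-private optimization [25] studies the complementary goal of hiding the optimum from an observer of the queries. The use of unseen random directions comes from oracle lower bounds [18, 24]. There it shows that an algorithm is slow, whereas here it extracts a secret from an algorithm that succeeds.

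## 8 Conclusion

Exact decentralized learning can hide who holds which data, using one round per step and locally generated noise. In the worst case, it cannot hide the aggregate loss as long as nodes evaluate their gradients in the clear. Three questions remain open: whether Veil's dependence on the dimension can be reduced, how to extend it to stochastic gradients, and how the unavoidable leak grows with the condition number.

## A Proof of the lower bound

### A.1 The instance and the decoder

Let $\rho_k=r^k/2$. Under a law $P$, draw $\xi_0,\dots,\xi_K$ and $w_1,\dots,w_K$ independently from $\mathcal N(0,I/d)$. Set
$$x^*=-\rho_0\xi_0,\qquad z_k=x^*+\rho_k\xi_k,\qquad u_k=\rho_kw_k.$$
In particular $z_0=0$. Let $\mathcal G$ be the event that all the $\xi_k$ and $w_k$ have norm at most 2. The distribution in Theorem 6.2 is $P$ conditioned on $\mathcal G$.

Fix a $C^2$ function $\vartheta$ equal to 1 on $[0,\frac12]$ and to 0 on $[1,\infty)$, with $|\vartheta'|\le4$ and $|\vartheta''|\le24$. For example, on $[\frac12,1]$ take $\vartheta(t)=1-S(2t-1)$ with $S(u)=6u^5-15u^4+10u^3$. Define
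$$\psi_k(x)=\langle u_k,x-z_k\rangle\,\vartheta\Big(\frac{|x-z_k|}{128\rho_k}\Big),\qquad f_v(x)=\tfrac12|x|^2+\sum_{k=1}^K\psi_k(x).$$
The data of $v$ is the list $(z_k,u_k)_{1\le k\le K}$. Let $\mathcal B_k$ be the closed ball of radius $128\rho_k$ around $z_k$. Its *inner ball* is the open ball of half that radius. The function $\psi_k$ vanishes outside $\mathcal B_k$, and is affine with gradient $u_k$ on the inner ball.

**Lemma A.1.** On $\mathcal G$, the balls $\mathcal B_k$ are nested, $|x^*|\le1$, $\frac12I\preceq\nabla^2f_v\preceq\frac32I$, and $\nabla f_v(x^*)=x^*+\sum_ku_k$.

*Proof.* Every point of $\mathcal B_{k+1}$ is within $2\rho_k+130\rho_{k+1}<64\rho_k$ of $z_k$. So $\mathcal B_{k+1}$ lies in the inner ball of $\mathcal B_k$, and at each point at most one $\psi_k$ has a nonzero Hessian.

Write $\varrho=128\rho_k$, $y=x-z_k$ and $e=y/|y|$. Then
$$\nabla^2\psi_k=\frac{\vartheta'}{\varrho}(u_ke^\top+eu_k^\top)+\langle u_k,y\rangle\Big(\frac{\vartheta''}{\varrho^2}ee^\top+\frac{\vartheta'}{\varrho|y|}(I-ee^\top)\Big).$$
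For $|y|\le\varrho$, its norm is at most $(8+24)|u_k|/\varrho\le\frac12$. Finally, $x^*$ lies in every inner ball and $|x^*|\le2\rho_0=1$. ∎

**The decoder.** Let $q_k$ be the first point of the run that lies in $\mathcal B_k$, counting the output as the last point. If some $q_k$ does not exist, return an arbitrary element of $\mathcal H$. Otherwise set $y_k=(q_k-\hat x)/\rho_k$ and return
$$\hat H\in\operatorname*{argmin}_{H'\in\mathcal H}\ \sum_{k=1}^K\big|y_k-(I+H')^{-1}w_k\big|^2.\tag{3}$$
This uses only the view of $v$.

### A.2 Proof of Theorem 6.2

Fix $H$, and fix $H^\circ\in\mathcal H$ with $\|H-H^\circ\|\le r$. Put $A=(I+H)^{-1}$ and $A^\circ=(I+H^\circ)^{-1}$. Both lie between $I/4$ and $I/2$, and $\|A-A^\circ\|\le r/4$.

We work under $P$, with the protocol's random tape independent of everything else. The protocol is given
$$F(x)=\tfrac12x^\top Hx-\langle b,x\rangle,\qquad b=(I+H)x^*+\sum_ku_k.$$
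On $\mathcal G$, this equals $F_H$ by Lemma A.1. All runs are cut off after $Q$ points.

**Step 1: what the protocol knows.** For $1\le k\le K+1$, define
$$m_k=A\Big(b-\sum_{j<k}u_j\Big)=x^*+A\sum_{j\ge k}u_j.$$
For $0\le k\le K$, define
$$s_k=A\sum_{j>k}r^{j-k}w_j,\qquad o_k=\frac{z_k-m_{k+1}}{\rho_k}=\xi_k-s_k.$$
Then $s_K=0$. If all $|w_j|\le2$, then $|s_k|\le r/(1-r)\le2r$. The map $(\xi,w)\mapsto(o,w)$ is a bijection, so every variable is a function of $o$, $w$ and the tape.

Let $\mathcal F_k$ be generated by the tape, $o_0,\dots,o_{k-1}$ and $w_1,\dots,w_{k-1}$. We have
$$m_1=-\rho_0o_0,\qquad b=A^{-1}m_1,\qquad m_{j+1}=m_j-Au_j,\qquad z_j=m_{j+1}+\rho_jo_j.$$
Hence $F$, $m_k$ and $\psi_1,\dots,\psi_{k-1}$ are $\mathcal F_k$-measurable.

Let $\mathcal L_k$ be the list of points chosen by the protocol, with the same tape and the same $F$, when $f_v$ is replaced by $\frac12|x|^2+\sum_{j<k}\psi_j$. This list is $\mathcal F_k$-measurable and has at most $Q$ entries.

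On $\mathcal G$, the replaced loss agrees with $f_v$ on the open complement of $\mathcal B_k$. The two runs therefore coincide up to and including their first point in $\mathcal B_k$. Thus
$$q_k\in\mathcal L_k\quad\text{whenever }\mathcal G\text{ holds and }q_k\text{ exists}.\tag{4}$$

**Step 2: what a decoding error implies.** Suppose that $\mathcal G$ holds, that $|\hat x-x^*|\le\rho_{K+1}$, and that $\|\hat H-H\|_F>\eta\sqrt d$. Then $\hat x\in\mathcal B_K$, so every $q_k$ exists. Since $(m_k-x^*)/\rho_k=Aw_k+s_k$, we can write
$$y_k=A^\circ w_k+e_k+\tau_k,\qquad e_k=\frac{q_k-m_k}{\rho_k},\qquad \tau_k=s_k+\frac{x^*-\hat x}{\rho_k}+(A-A^\circ)w_k.$$
Here $|\tau_k|\le2r+r+r/2\le4r$. Passing from $q_k$ to $m_k$ through $z_k$ and $x^*$ gives $|e_k|\le128+2+1+2r\le132$.

Let $\Theta=(I+\hat H)^{-1}-A^\circ$, so that $\|\Theta\|\le\frac14$. We have $H^\circ-\hat H=(I+\hat H)\Theta(I+H^\circ)$ and $\|\hat H-H^\circ\|_F\ge\eta\sqrt d/2$. It follows that
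$$\|\Theta\|_F^2\ge\nu d,\qquad\text{where }\nu=\eta^2/1024=2048\,r.$$
Comparing $\hat H$ with $H^\circ$ in (3), and using $|\Theta w_k|\le\frac12$, gives
$$\sum_k|\Theta w_k|^2\le2\sum_k\langle e_k+\tau_k,\Theta w_k\rangle\le2\sum_k\langle e_k,\Theta w_k\rangle+4rK.$$
Since $r\le\nu/16$, at least one of the following holds:
$$\sum_k|\Theta w_k|^2\le\frac{\nu K}2,\qquad\text{or}\qquad\sum_k\langle e_k,\Theta w_k\rangle\ge\frac{\nu K}8.\tag{5}$$

For $1\le j\le Q$, let $e_{k,j}=(q-m_k)/\rho_k$, where $q$ is the $j$-th entry of $\mathcal L_k$. Set $e_{k,j}=0$ if that entry does not exist or if this vector has norm above 132. Each $e_{k,j}$ is $\mathcal F_k$-measurable. By (4), $e_k=e_{k,j}$ for some $j$.

Let $\mathcal E$ be the event that (5) holds, with $e_{k,j_k}$ in place of $e_k$, for some $(j_1,\dots,j_K)\in\{1,\dots,Q\}^K$ and some $\Theta=(I+H')^{-1}-A^\circ$ with $H'\in\mathcal H$ and $\|\Theta\|_F^2\ge\nu d$. We have shown that the probability in the theorem is at most $P(\mathcal E\cap\mathcal G)/P(\mathcal G)$.

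**Step 3: an auxiliary law.** Let $P_0$ be the law under which all $o_k$ and $w_k$ are independent $\mathcal N(0,I/d)$ vectors, independent of the tape. Under $P_0$, the vector $w_k$ is independent of $\mathcal F_k$. Fix $\Theta$ and $(j_k)$ as in the definition of $\mathcal E$.

The sum $\sum_k|\Theta w_k|^2$ has the form $\sum_i\alpha_ig_i^2$, with independent standard normals $g_i$, weights $0\le\alpha_i\le1/(16d)$ and $\bar\alpha=\sum_i\alpha_i\ge\nu K$. Lemma 1 of [15] states that such a sum is at most $\bar\alpha-2(x\sum_i\alpha_i^2)^{1/2}$ with probability at most $e^{-x}$. Take $x=\bar\alpha d$ and use $\sum_i\alpha_i^2\le\bar\alpha/(16d)$. The first event in (5) then has probability at most
$$e^{-\nu Kd}\le e^{-16r^2Kd}.$$

Given $\mathcal F_k$, the variable $\langle e_{k,j_k},\Theta w_k\rangle$ is a centered Gaussian with variance at most $33^2/d$. It is also $\mathcal F_{k+1}$-measurable. Multiplying conditional moment generating functions and applying Markov's inequality, the second event in (5) has probability at most
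$$\exp\Big(-\frac{\nu^2Kd}{128\cdot33^2}\Big)\le e^{-16r^2Kd}.$$

A union bound, with the hypotheses on $|\mathcal H|$ and $Q$, gives
$$P_0(\mathcal E)\le2|\mathcal H|Q^Ke^{-16r^2Kd}\le2e^{-8r^2Kd}.$$

**Step 4: change of measure.** The tape and $w$ have the same law under $P$ and $P_0$. Given them, the $o_k$ are independent Gaussians with covariance $I/d$. Their means are $-s_k$ under $P$ and zero under $P_0$. Hence, when all $|w_k|\le2$,
$$\mathbb E_{P_0}\Big[\Big(\frac{dP}{dP_0}\Big)^2\,\Big|\,w\Big]=\exp\Big(d\sum_{k=0}^{K-1}|s_k|^2\Big)\le e^{4r^2Kd}.$$
By Cauchy–Schwarz,
$$P(\mathcal E\cap\mathcal G)\le\big(P_0(\mathcal E)\,e^{4r^2Kd}\big)^{1/2}\le\sqrt2\,e^{-2r^2Kd}.$$

By Gaussian concentration, an $\mathcal N(0,I/d)$ vector has norm above 2 with probability at most $e^{-d/2}$. The condition $2\le e^{4r^2d}$ gives $r^2d\ge1/6$. In particular $d\ge2^{39}$, so $6e^{-d/2}\le r^2d$. Therefore
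$$P(\mathcal G)\ge(1-e^{-d/2})^{2K+1}\ge\exp(-6Ke^{-d/2})\ge e^{-r^2Kd}.$$
Dividing the last two bounds proves the theorem. ∎

### A.3 Proof of Corollary 6.3

We may assume $Q\ge2$, since $Q$ is only an upper bound.

*Part 1.* A uniformly random symmetric sign matrix $S$ satisfies $\mathbb E\|S\|\le C\sqrt d$ for an absolute constant $C\ge1$ [23, Section 4.4]. So at least half of these matrices have $\|S\|\le2C\sqrt d$.

There are $N=d(d+1)/2$ free entries. By Hoeffding's inequality, a Hamming ball of radius $N/4$ contains at most a fraction $e^{-N/8}$ of all symmetric sign matrices. A greedy choice gives at least $e^{N/8}/2$ matrices with norm at most $2C\sqrt d$ and pairwise Hamming distance at least $N/4$.

The corresponding matrices $2I+S/(2C\sqrt d)$ lie in $\mathcal S$, and their pairwise Frobenius distances are at least $\sqrt d/(\sqrt8\,C)$. This exceeds $2\eta\sqrt d$ for $\eta=1/(6C)$.

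Let $K$ be the largest integer with $r^{K+1}/2\ge\delta$. If $\delta\le r^2/2$, then $K\ge1$ and $\ln(1/\delta)\le4K\ln(1/r)$. Let $\mathcal H$ be a largest subfamily with $\ln|\mathcal H|\le4r^2Kd$. Then $\ln|\mathcal H|=\Omega(d\min\{d,\ln(1/\delta)\})$.

Draw $H$ uniformly from $\mathcal H$, independently of $(f_v,x^*)$. By Theorem 6.2 and the separation of $\mathcal H$, we have $\hat H=H$ with probability at least $0.9-2e^{-r^2d}$. This is at least $0.8$ for large $d$.

*Part 2.* The set $\mathcal S$ is a unit ball for the operator norm in a space of dimension at most $d^2$. It therefore has an $r$-net $\mathcal H\subset\mathcal S$ of size at most $(3/r)^{d^2}$. Apply Theorem 6.2 with $K=\lceil d\ln(3/r)/(4r^2)\rceil$. ∎

## B Privacy proof

We prove Theorem 5.3. Fix a unit flow $\phi$ with $\sum\phi_{ij}^2=R_{ab}$, and condition on the coalition's randomness.

Write each honest noise as its standard deviation times a standard Gaussian vector. Let $\zeta^t$ collect these vectors at step $t$. Under the assignment $(f_i)$, the view is a deterministic function $\Psi(\zeta)$. The honest models $x^t$ depend only on $\zeta^0,\dots,\zeta^{t-1}$.

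Now run the algorithm on $(f_i')$ with randomness $\zeta$, and define
$$\hat Z_{i\to j}^t=Z_{i\to j}^t+\phi_{ij}\big(\nabla g(x_i^t)-\nabla g(x_i^{t-1})\big),\qquad \hat D_{i,j}^t=D_{i,j}^t+\phi_{ji}\big(\nabla g(x_i^t)-\nabla g(x_j^t)\big).$$
At $t=0$, the term $\nabla g(x_i^{t-1})$ is read as zero.

Whenever a standard deviation is zero, the corresponding shift is zero too. So these noises correspond to vectors $\hat\zeta^t=\zeta^t+\theta^t$, where $\theta^t$ is a function of the honest models $x^t$ and $x^{t-1}$. All honest models agree at $t=0$, and $\nabla g$ is $\Lambda$-Lipschitz. Hence
$$|\theta^0|^2\le\frac{R_{ab}\Delta^2}{s^2},\qquad|\theta^t|^2\le\frac{2R_{ab}\Lambda^2}{\sigma_t^2}=\frac{2R_{ab}\Lambda^2d\,\gamma_t^2}{\omega^2}\quad(t\ge1).\tag{6}$$

We claim that the run on $(f_i')$ with $\zeta$ and the run on $(f_i)$ with $\hat\zeta$ have the same honest $x,y,G$ and the same view. Suppose this holds through step $t-1$.

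Both runs then have the same $x^t$ and $y^{t-1}$. The flow vanishes on edges that touch the coalition. So the coalition receives the same messages at step $t$ and sends the same replies, and all standard deviations agree.

By telescoping, the mask $M_i^t$ of the second run exceeds that of the first by
$$\sum_j\big(\phi_{ji}\nabla g(x_j^t)-\phi_{ij}\nabla g(x_i^t)\big).$$
Its dither exceeds that of the first by
$$\sum_j\phi_{ji}\big(\nabla g(x_i^t)-\nabla g(x_j^t)\big).$$
By Lemma 5.2, these two terms add up to $\nabla f_i'(x_i^t)-\nabla f_i(x_i^t)$. Thus $G^t$ agrees in the two runs, and so do $y^t$ and $x^{t+1}$. This proves the claim.

The view under $(f_i')$ is therefore $\Psi(\hat\zeta)$, and $\theta^t$ is a function of $\hat\zeta^0,\dots,\hat\zeta^{t-1}$. Lemma 2.2 and (6) show that all finite prefixes of $\zeta$ and $\hat\zeta$ are $\varepsilon$-close.

Any event of the infinite sequence can be approximated, under both laws at once, by events that depend on a finite prefix. So the infinite sequences are $\varepsilon$-close, and hence so are their images under $\Psi$. Finally, $u\mapsto\Phi(\Phi^{-1}(u)+\varepsilon)$ is concave, so averaging over the coalition's randomness preserves the bound. ∎

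## C Proof of Proposition 3.2

Let $\sigma=\gamma\varsigma$ and $\lambda=\gamma/(2n^2)$. Averaging (1) over nodes gives
$$\bar x^{t+1}=(1-\gamma)\bar x^t-\frac{\chi\gamma}{2n}(x_a^t-x_b^t).$$
Moreover, $x_a^0=x_b^0$, and $x_a^t-x_b^t=\frac1n\sum_i(Y_{i\to a}^{t-1}-Y_{i\to b}^{t-1})$ for $t\ge1$. Define
$$U_i^t=\sum_{l=0}^{t-2}(1-\gamma)^{t-2-l}\big(Y_{i\to a}^l-Y_{i\to b}^l\big),\qquad N^t=\frac1n\sum_i\Big(Y_{i\to v}^{t-1}-\frac1n\sum_jY_{i\to j}^{t-1}\Big).$$
Then, for $t\ge1$,
$$x_v^t-(1-\gamma)^tx^0=-\chi\lambda\sum_iU_i^t+N^t.$$

The processes $U_i$ are independent and identically distributed. The $N^t$ are independent over time, with variance at most $\sigma^2/n$ per coordinate. Since $v\notin\{a,b\}$, they are uncorrelated with every $Y_{i\to a}^l-Y_{i\to b}^l$. All variables are jointly Gaussian, so $N$ is independent of the $U_i$.

Node $v$ knows $U_v$. It computes
$$S=\sum_{t=1}^T\big\langle U_v^t,\ x_v^t-(1-\gamma)^tx^0\big\rangle$$
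and guesses $\chi=-\operatorname{sign}S$.

Let $\Sigma$ be the covariance matrix of one coordinate of $(U_v^t)_{t=1}^T$. This process is white noise of variance $2\sigma^2$ convolved with a kernel of $\ell_1$ norm at most $1/\gamma$. So $\|\Sigma\|\le2\sigma^2/\gamma^2$. Also,
$$\operatorname{tr}\Sigma=\sum_{t=1}^T\frac{2\sigma^2\big(1-(1-\gamma)^{2(t-1)}\big)}{\gamma(2-\gamma)}\ge\frac{\sigma^2}\gamma\Big(T-\frac1\gamma\Big)\ge\frac{\sigma^2T}{2\gamma}.$$

The $d$ coordinates are independent. Hence $\mathbb ES=-\chi\lambda d\operatorname{tr}\Sigma$, and
$$\operatorname{Var}S\le d\Big(\lambda^2(n+1)\operatorname{tr}\Sigma^2+\frac{\sigma^2}n\operatorname{tr}\Sigma\Big)\le\frac{2d\sigma^2}n\operatorname{tr}\Sigma.$$
By Chebyshev's inequality, the error probability is at most
$$\frac{2\sigma^2}{nd\lambda^2\operatorname{tr}\Sigma}\le\frac{16n^3}{d\gamma T}.\qquad∎$$

## D Convergence rate of Veil

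We prove Theorem 4.3. Stack the node vectors as the rows of $n\times d$ matrices. A tilde denotes subtraction of the average row. Define
$$e_t=n\,\mathbb E[f(\bar x^t)-f^*],\qquad g_t=n\,\mathbb E|\nabla f(\bar x^t)|^2,$$
$$c_t=\mathbb E\|\tilde x^t\|_F^2,\qquad h_t=\gamma_t^2\,\mathbb E\|\tilde y^t\|_F^2,\qquad m_t=\mathbb E\|x^{t+1}-x^t\|_F^2.$$
Let $\beta=4\omega^2d_{\max}=p^4/1600$. The stepsize condition gives $\gamma_t^2L^2\le\beta$.

### D.1 Useful inequalities

By Assumption 2.1 and convexity of the squared norm, any matrices $X,Y$ satisfy
$$\|W\tilde X+Y\|_F^2\le(1-p)\|\tilde X\|_F^2+\tfrac1p\|Y\|_F^2.\tag{7}$$

The noises of each step are conditionally independent and centered. Since $\sum_i\sum_{j\in\Gamma_i}|x_i-x_j|^2\le4d_{\max}\|\tilde x\|_F^2$, we get
$$\gamma_t^2\,\mathbb E\|D^t\|_F^2\le\beta c_t,\qquad\gamma_{t+1}^2\,\mathbb E\|M^{t+1}-M^t\|_F^2\le2\omega^2d_{\max}m_t\le\beta m_t.\tag{8}$$

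Finally, let $v^t=\frac1n\sum_i\nabla f_i(x_i^t)$. Smoothness gives
$$n\,\mathbb E|v^t-\nabla f(\bar x^t)|^2\le L^2c_t.\tag{9}$$

### D.2 Recursions

*Descent.* By Lemma 3.1, $\bar x^{t+1}=\bar x^t-\gamma_t(v^t+\bar D^t)$, where $\bar D^t$ is conditionally centered. Smoothness and $\gamma_tL\le1$ give
$$\mathbb Ef(\bar x^{t+1})\le\mathbb E\Big[f(\bar x^t)-\frac{\gamma_t}2|\nabla f(\bar x^t)|^2+\frac{\gamma_t}2|v^t-\nabla f(\bar x^t)|^2+\frac{L\gamma_t^2}2|\bar D^t|^2\Big].$$
Using $n|\bar D^t|^2\le\|D^t\|_F^2$, (8) and (9), we obtain
$$e_{t+1}\le e_t-\frac{\gamma_t}2g_t+Lc_t.\tag{10}$$

*Consensus distance.* Applying (7) to $\tilde x^{t+1}=W\tilde x^t-\gamma_t\tilde y^t$ gives
$$c_{t+1}\le(1-p)c_t+h_t/p.\tag{11}$$

*Displacement.* The centered part of $x^{t+1}-x^t$ is $(W-I)\tilde x^t-\gamma_t\tilde y^t$, and its average row is $-\gamma_t(v^t+\bar D^t)$. These two parts are orthogonal, so
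$$m_t\le8c_t+2h_t+2\gamma_t^2g_t+3\beta c_t\le9c_t+2h_t+2\gamma_t^2g_t.\tag{12}$$

*Tracking error.* The difference $G^{t+1}-G^t$ is a sum of four terms: the change of the gradients, $M^{t+1}-M^t$, $D^{t+1}$ and $-D^t$. Using $\gamma_{t+1}\le\gamma_t$ and (8), and then (11) and (12),
$$\gamma_{t+1}^2\,\mathbb E\|G^{t+1}-G^t\|_F^2\le4\beta(2m_t+c_{t+1}+c_t)\le4\beta\Big(20c_t+\frac{5h_t}p+4\gamma_t^2g_t\Big).$$
Applying (7) to the update of $\tilde y$, and substituting $\beta=p^4/1600$,
$$h_{t+1}\le\Big(1-p+\frac{p^2}{80}\Big)h_t+\frac{p^3}{20}c_t+\frac{p^3}{100}\gamma_t^2g_t.\tag{13}$$

### D.3 Conclusion of the proof

Let
$$V_t=e_t+\frac{2L}pc_t+\frac{8L}{p^3}h_t,$$
and add (10), (11) and (13) with these weights. In the resulting bound on $V_{t+1}$:

- the coefficient of $c_t$ is $\frac{2L}p-\frac{3L}5\le\frac{2L}p(1-\frac p4)$;
- the coefficient of $h_t$ is $\frac{8L}{p^3}(1-\frac{3p}4+\frac{p^2}{80})\le\frac{8L}{p^3}(1-\frac p4)$;
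- the coefficient of $g_t$ is $-\frac{\gamma_t}2+\frac{2L\gamma_t^2}{25}\le-\frac{\gamma_t}4$.

Therefore
$$V_{t+1}\le e_t-\frac{\gamma_t}4g_t+\Big(1-\frac p4\Big)(V_t-e_t).\tag{14}$$

At $t=0$ we have $c_0=0$ and $D^0=0$. The mask $M^0$ is centered, with $\mathbb E\|M^0\|_F^2\le2nd_{\max}ds^2$. So $V_0\le nV$, and summing (14) over $t$ gives $\sum_t\gamma_tg_t\le4nV$. This is the first claim.

Under Assumption 4.2, $g_t\ge2\mu e_t$. Also $\mu\gamma_t/2\le p/4$. Then (14) gives $V_{t+1}\le(1-\mu\gamma_t/2)V_t$. Since $V_T\ge e_T+Lc_T$, the second claim follows. ∎
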